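# Optimal Communication Rounds for Collaborative Learning of Smooth Models over Distributed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parties that hold different features of the same samples and jointly train a nonconvex model. The FedBCD algorithm of Liu et al. reaches squared gradient norm $O(1/\sqrt T)$ in $O(\sqrt T)$ communication rounds, with messages of $O(\sqrt T)$ numbers. We propose a *Federated Low-Rank Newton (FedLRN)* algorithm that reaches the same accuracy with the same message length, up to logarithms. It takes $\tilde O(T^{3/8})$ rounds when the Hessian is Lipschitz, and $\tilde O(T^{1/3})$ rounds when the third derivative is Lipschitz. The number of rounds does not depend on the dimension or on the number of parties. We prove that both exponents are optimal among all randomized protocols with polynomial communication. The same lower bound shows that the exponent $1/2$ cannot be improved if only the gradient is Lipschitz.

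## 1 Introduction

Organizations that serve the same users often record different attributes of them and cannot pool their records. They can still train a joint model by exchanging the outputs of local models on common samples. Every exchange makes all parties wait, so the number of rounds is a central cost.

Liu et al. [1] proposed FedBCD, in which each party takes several gradient steps between exchanges. Their main theorem gives gradient norm $\epsilon$ after $O(\epsilon^{-2})$ rounds with mini-batches of size $O(\epsilon^{-2})$. In their notation, $\epsilon^2=1/\sqrt T$. Mini-batch SGD has the same round exponent. This leaves open how many rounds local computation can save.

In this paper we determine the optimal exponent for three smoothness classes. The table lists rounds up to logarithms.

| Lipschitz derivative | FedBCD [1] | One exact gradient per round [5] | This paper, upper and lower bound |
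|---|---|---|---|
| first | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}=T^{1/2}$ |
| second | $\epsilon^{-2}$ | $\epsilon^{-7/4}$ | $\epsilon^{-3/2}=T^{3/8}$ |
| third | $\epsilon^{-2}$ | $\epsilon^{-5/3}$ | $\epsilon^{-4/3}=T^{1/3}$ |

The algorithm rests on one observation. When parties interact through a few values per sample, the part of the Hessian that couples them has bounded nuclear norm. A short sketch captures this part, and each party handles its own diagonal block locally. After a constant number of rounds, the parties can solve Newton systems for the whole model.

The lower bound encodes pointer chasing in a smooth least-squares problem with one shared value per sample. It restricts neither local computation nor the form of the messages.

## 2 Related Work

Later versions of FedBCD add compression [2] or caching [3]. Their nonconvex guarantees need at least order $\epsilon^{-2}$ rounds. Recursive variance reduction [4] lowers the total number of samples to $O(\epsilon^{-3})$, but keeps $O(\epsilon^{-2})$ sequential steps.

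Under higher smoothness, Carmon et al. [5] need $\tilde O(\epsilon^{-7/4})$ or $\tilde O(\epsilon^{-5/3})$ exact gradients. These exponents are optimal for first-order methods [6, 7]. On a single machine, cubic regularization takes $O(\epsilon^{-3/2})$ iterations [8], and third-order methods take $O(\epsilon^{-4/3})$ [9]. He and Zhang [10] obtain the latter rate, up to logarithms, from gradients and Hessians alone. Nesterov [11] found the corresponding phenomenon for convex problems. Distributed Newton methods such as [12] partition the samples and send messages whose length is at least the dimension.

Our exponents are therefore known as centralized iteration counts. We show that they are attainable as round counts over distributed features, from sampled data, with messages only polylogarithmic in the dimension. The algorithm borrows the "convex until proven guilty" test and the use of odd Taylor terms from [5]. It also uses the recursive gradient estimate of [4] and the randomized range finder of [13].

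The oracle lower bounds of [14] do not apply to parties that know their local functions completely. Chen, Luo and Zhang [15] prove round lower bounds for partitioned features, for convex problems and a restricted class of algorithms. Our construction adapts the chain idea of [14] and reduces from pointer chasing [16].

## 3 Problem Definition

There are $K$ parties and $N$ samples. Party $k$ owns the parameter block $\theta_k$, and $\Theta=[\theta_1;\dots;\theta_K]\in\mathbb R^d$. The objective is

$$
\mathcal L(\Theta)=\frac1N\sum_{i=1}^N f_i(\Theta),\qquad
f_i(\Theta)=\ell_i\big(H_i^1(\theta_1),\dots,H_i^{K-1}(\theta_{K-1}),\theta_K\big)+\lambda\sum_{k=1}^K\gamma(\theta_k). \tag{1}
$$

The function $H_i^k$ is the output of party $k$'s local model on sample $i$, and is known only to that party. Party $K$ holds the labels and knows $\ell_i$. All functions are twice continuously differentiable.

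Let $P$ be the total dimension of $H_i^1,\dots,H_i^{K-1}$. The additive model $f(\sum_k H_i^k,y_i)$ of [1] has $P=K-1$, whether its local models are linear or not.

In one *round*, every other party sends a message to party $K$ and receives a reply. Sample indices are drawn with shared randomness. Given $\Theta^0$ and $\Delta>0$ with $\mathcal L(\Theta^0)-\inf\mathcal L\le\Delta$, each party must output its block of a point $\hat\Theta$ with $\|\nabla\mathcal L(\hat\Theta)\|\le\epsilon$. Unmarked norms are Euclidean or operator norms.

## 4 The FedBCD Approach

In the parallel version of FedBCD, the parties exchange their outputs on a mini-batch. Each then takes $Q$ gradient steps of size $\eta$ with the other blocks frozen.

Freezing these blocks costs order $\epsilon^{-2}$ rounds even for ridge regression on one sample. Take

$$\mathcal L=\tfrac14(\theta_1-\theta_2)^2+2\epsilon^2(\theta_1^2+\theta_2^2),\qquad \theta_1^0=\theta_2^0=1/(2\epsilon).$$

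The initial gap is $1$, and the initial gradient norm is $2\sqrt2\,\epsilon$. By symmetry the two blocks stay equal. At a common value $\theta$, each local minimizer is $\theta/(1+8\epsilon^2)$. If $\eta$ is at most the inverse smoothness constant, as in [1], the local steps do not pass this minimizer. So $\Omega(\epsilon^{-2})$ rounds are needed for every $Q$.

## 5 The Proposed FedLRN Algorithm

FedLRN accounts for the coupling through a Hessian model

$$G=\hat A+Y\Gamma Y^\top .$$

Here $\hat A$ is block diagonal and $Y$ has few columns. Party $k$ holds its block of $\hat A$ and its rows of $Y$, and party $K$ holds the small matrix $\Gamma$. Lemmas 1 and 2 in the supplement construct $G$ and the gradient estimates used below.

Let $\nabla^{p-1}\mathcal L$ be $M$-Lipschitz, where $p\in\{2,3,4\}$. Set

$$r=\Big(\frac{\epsilon}{80000M}\Big)^{1/(p-1)},\qquad \mu=\frac{\epsilon}{8r},\qquad a=r\sqrt\mu,\qquad n_0=\Big\lceil\frac{16\Delta}{a^2}\Big\rceil .$$

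Write $\|s\|_B^2=s^\top Bs$. To *move by $w$* means to replace $\Theta$ by $\Theta+w$ and end the phase. The signs $\xi_1,\xi_2$ are fresh, independent and uniform.

**Algorithm 1: one phase of FedLRN at $\Theta$.**

1. Build $G$. If it has a unit eigenvector $u$ with eigenvalue below $-\mu$, move by $w=\xi_1ru$.

2. Put $B=G+2\mu I$. Estimate $\nabla\mathcal L(\Theta)$ by $g_0$, and put $s_0=-B^{-1}g_0$ and $z_0=0$. If $\|s_0\|_B>a$, move by $w=\zeta a s_0/\|s_0\|_B$. Here $\zeta=1/2$ with probability $8/9$, and $\zeta=-1$ otherwise.

3. For $j=0,1,\dots$:
   - If $\|g_j\|\le\epsilon/4$, stop and output $\Theta+z_j$.
   - Put $z_{j+1}=z_j+s_j$. On a fresh mini-batch, estimate $\nabla\mathcal L(\Theta+z_{j+1})-\nabla\mathcal L(\Theta+z_j)$ by $y_j$.
   - Put $g_{j+1}=g_j+y_j+2\mu s_j$ and $s_{j+1}=-B^{-1}g_{j+1}$.
   - If $\|s_{j+1}\|_B>\frac12\|s_j\|_B$, move by $w=16a(\xi_1u_1+\xi_2u_2+\xi_1\xi_2u_3)$, where
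   $$u_1=\frac{z_j+s_j/2}{2a},\qquad u_2=\frac{s_j}{\|s_j\|_B},\qquad u_3=\frac{s_{j+1}}{\|s_{j+1}\|_B}.$$

A *run* starts at $\Theta^0$ and performs at most $n_0$ phases. For failure probability $\beta$, FedLRN makes up to $\lceil\log_2(2/\beta)\rceil$ independent runs. It returns the first output produced, or $\Theta^0$ if there is none.

## 6 Convergence Analysis

**Assumptions**

**A1: Lipschitz Gradient.** $\|\nabla^2f_i(\Theta)\|\le L$ for all $i$ and $\Theta$.

**A2: Bounded Variance.** $\frac1N\sum_i\|\nabla f_i(\Theta)-\nabla\mathcal L(\Theta)\|^2\le\sigma^2$ for all $\Theta$.

**A3: Smoothness of Order $p$.** $\nabla^{p-1}\mathcal L$ is $M$-Lipschitz.

A1 is imposed on each sample, whereas [1] states it for the average. For $p=2$, A3 follows from A1 with $M=L$. All three assumptions hold with $p=4$ for ridge-regularized logistic regression on bounded features. They also hold with $p=4$ for nonconvex local models and losses whose first four derivatives are bounded, again with a ridge regularizer.

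The two theorems below are proved in the supplement.

**Theorem 1.** *Assume A1–A3 with $p\in\{2,3,4\}$. Let $\epsilon>0$, $0<\beta\le1/2$ and $\kappa=2+L/\mu$. With probability at least $1-\beta$, FedLRN outputs $\hat\Theta$ with $\|\nabla\mathcal L(\hat\Theta)\|\le\epsilon$. It uses*

$$O\Big(\Big(1+\frac{\Delta M^{1/(p-1)}}{\epsilon^{p/(p-1)}}\Big)\log\kappa\,\log\frac1\beta\Big)$$

*rounds, and each message contains*

$$\tilde O\Big(\frac{P\sigma^2}{\epsilon^2}+P^2\kappa^3\Big)$$

*numbers. Here $\tilde O$ hides powers of $\log(d\kappa n_0/\beta)$. A polynomially small $\beta$ also gives $\mathbb E\|\nabla\mathcal L(\hat\Theta)\|^2\le\epsilon^2$.*

**Theorem 2.** *Fix an integer $p\ge2$. For every sufficiently small $\epsilon$, there is a family of two-party instances of (1) such that:*

- *$P=1$, the loss is $(H_i^1(\theta_1)+H_i^2(\theta_2))^2$, and the regularizer is public and convex;*
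- *A1–A3 hold with $L=\sigma=M=\Delta=1$, and $\log_2d\le\epsilon^{-2}$.*

*Suppose that a randomized protocol exchanges at most $Z\ge2$ bits and, on every instance in the family, achieves $\|\nabla\mathcal L(\hat\Theta)\|<2\epsilon$ with probability at least $2/3$. Then it uses at least*

$$\frac{\epsilon^{-p/(p-1)}}{\log^{c_p}(1/\epsilon)\,\log Z}-1$$

*rounds, where $c_p$ depends only on $p$.*

*Remark 1.* For $p=4$ we have $\kappa^3=O(1+L^3/(M\epsilon^2))$. Fix the problem constants and put $\epsilon^2=1/\sqrt T$. Then FedLRN uses $\tilde O(T^{1/3})$ rounds and messages of length $\tilde O(\sqrt T)$. Compared with [1], both the rounds and the total communication fall by a factor $T^{1/6}$, up to logarithms. For $p=3$, the factor is $T^{1/8}$.

*Remark 2.* Theorem 2 matches Theorem 1 in $\epsilon$, up to logarithms, for communication polynomial in $1/\epsilon$ and $\log d$. Its case $p=2$ shows that some assumption beyond A1 and A2 is necessary to improve the round exponent of [1]. Like [1], Theorem 1 counts real numbers. Section A.4 shows that logarithmically many bits per number suffice under boundedness conditions that the hard instances satisfy.

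*Remark 3.* For $p=3$ and $p=4$, the round bounds lie below the first-order lower bounds of [6, 7]. They cannot be obtained by distributing a method that queries one gradient per round. The price is local work, since each party diagonalizes its own Hessian block once per phase. Given the local derivatives, all computation is polynomial in the dimension and the message length.

## 7 Conclusions and Future Work

With polynomial communication, learning over distributed features takes $\tilde\Theta(\epsilon^{-p/(p-1)})$ rounds for $p=2,3,4$. For fixed problem constants, the message length of FedBCD suffices up to logarithms. We do not know whether further smoothness helps, and we do not claim that the total communication is optimal. FedLRN shares curvature information that FedBCD does not, so its privacy would need a separate analysis.

# Supplementary Materials

## A Proof of Theorem 1

**Notations.** Put $\delta=\mu/16$. A phase is *good* if every estimate that it makes satisfies the corresponding inequality below:

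$$\|G-\nabla^2\mathcal L(\Theta)\|\le\delta, \tag{E1}$$

$$\|g_0-\nabla\mathcal L(\Theta)\|\le\delta r, \tag{E2}$$

$$\|y_j-\nabla\mathcal L(\Theta+z_{j+1})+\nabla\mathcal L(\Theta+z_j)\|\le\delta\|s_j\|. \tag{E3}$$

Each estimate is allowed failure probability $\beta'$, fixed in Section A.3. Until then, $\tilde O$ hides powers of $\log(d/\beta')$.

We use two published facts.

**(F1)** [17, Theorem 1.3]. The mean of $n$ i.i.d. symmetric $d\times d$ matrices of norm at most $L$ is within $t$ of its expectation, except with probability $2d\exp(-nt^2/(32L^2))$.

**(F2)** [18, Theorem II.13; 13, Propositions 10.1 and 10.3]. Let $\Omega$ be a standard Gaussian $d\times m$ matrix. Let $V$ have at most $q\le m$ orthonormal columns, and let $C$ be fixed. Each of the following fails with probability at most $e^{-t^2/2}$:

$$\sigma_{\min}(V^\top\Omega)\ge\sqrt m-\sqrt q-t,\qquad \|C\Omega\|\le\|C\|_F+\|C\|(\sqrt m+t).$$

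### A.1 Implementing a phase

**Lemma 1.** *In $O(1)$ rounds with messages of length $\tilde O(P^2\kappa^3)$, the parties can build a symmetric $G$ that satisfies (E1) with tolerance $\delta/2$, except with probability $\beta'$. The bound $\|G\|\le3L+\delta$ always holds. Finding a smallest eigenpair of $G$, or solving a system with $G+2\mu I\succ0$, has at most the same cost.*

*Proof.* **The coupling has small nuclear norm.** Write $\nabla^2f_i=A_i+C_i$, where $A_i$ consists of the diagonal blocks. Then $\|A_i\|\le L$ and $\|C_i\|\le2L$.

Let $J_i^k$ be the Jacobian of $H_i^k$. By the chain rule, every term of $u^\top C_iu$ contains a factor $J_i^ku_k$ with $k<K$. So this quadratic form vanishes on

$$\{u:J_i^ku_k=0\text{ for all }k<K\},$$

a subspace of codimension at most $P$. It follows that $C_i$ has at most $P$ positive and at most $P$ negative eigenvalues. Its nuclear norm is at most $\tau=4PL$.

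Draw $n=\tilde O(\kappa^2)$ samples, and let $A$ and $C$ be the means of their $A_i$ and $C_i$. By (F1), $\|A+C-\nabla^2\mathcal L\|\le\delta/6$ except with probability $\beta'/2$. The nuclear norm of $C$ is also at most $\tau$.

**Access to $A$ and $C$.** The parties send their outputs on these samples. Party $K$ returns the first and second derivatives of $\ell_i$ with respect to those outputs, which is $O(nP^2)$ numbers. Each party can now form its block of $A$.

Let $U\in\mathbb R^{d\times m}$ have row blocks $U_k$ held by the respective parties. To compute $CU$, each party $k<K$ sends $J_i^kU_k$ for all sampled $i$. It receives

$$\sum_{j<K,\ j\ne k}(\partial^2_{kj}\ell_i)J_i^jU_j+(\partial^2_{kK}\ell_i)U_K,$$

multiplies by $(J_i^k)^\top$, and averages over the samples. Party $K$ computes its own block from the messages it received. This takes one round and $O(nPm)$ numbers per message.

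**The sketch.** Put

$$q=\lceil144\tau/\delta+2\log(4/\beta')\rceil,\qquad m=9q,\qquad \nu=\delta/12.$$

Each party draws its rows of a Gaussian $\Omega\in\mathbb R^{d\times m}$. The parties compute $Y=C\Omega$ and $CY$. By summing local contributions, party $K$ obtains $Y^\top Y$ and $Y^\top CY$. It sets

$$R=(Y^\top Y+\nu^2I)^{-1},\qquad \Gamma=R\,Y^\top CY\,R.$$

With $\Pi=YRY^\top$, we have $Y\Gamma Y^\top=\Pi C\Pi$. The singular value decomposition of $Y$ gives $0\preceq\Pi\preceq I$ and $\|(I-\Pi)Y\|\le\nu/2$.

Let $V$ contain eigenvectors for the $\min(q,d)$ eigenvalues of $C$ that are largest in absolute value. Put $C'=C(I-VV^\top)$. Then $\|C'\|\le\tau/q$ and $\|C'\|_F\le\tau/\sqrt q$. By (F2) with $t=\sqrt q$, except with probability $\beta'/2$,

$$\sigma_{\min}(V^\top\Omega)\ge\sqrt q,\qquad \|C'\Omega\|\le5\tau/\sqrt q.$$

The matrix $X=(V^\top\Omega)^\dagger V^\top$ therefore satisfies $\|X\|\le q^{-1/2}$ and

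$$\|C-YX\|=\|C'-C'\Omega X\|\le6\tau/q.$$

Consequently,

$$\|C-\Pi C\Pi\|\le2\|(I-\Pi)C\|\le12\tau/q+\nu\le\delta/6.$$

Each party rounds the eigenvalues of its block of $A$ to the nearest multiples of $\delta/6$. This defines $\hat A$. The three errors in $G=\hat A+\Pi C\Pi$ sum to at most $\delta/2$. Also $\|G\|\le\|\hat A\|+\|C\|\le3L+\delta$.

**Linear algebra.** The block $\hat A_k$ has $O(\kappa)$ distinct eigenvalues. Let $E_k$ be spanned by the projections of the columns of $Y_k$ onto its eigenspaces. Then $\dim E_k=O(m\kappa)$.

The space $E=\bigoplus_kE_k$ contains the columns of $Y$ and is invariant under $\hat A$. So $E$ and $E^\perp$ are invariant under $G$, and $G=\hat A$ on $E^\perp$.

Party $k$ chooses an orthonormal eigenbasis of $E_k$. It sends the corresponding eigenvalues, the coordinates of $Y_k$ in this basis, and the smallest eigenvalue of $\hat A_k$ on $E_k^\perp$ if that space is nonzero. This is $O(m^2\kappa)$ numbers.

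Party $K$ now knows the matrix of $G$ on $E$, and it knows $\lambda_{\min}(G)$. It either returns the coordinates of a smallest eigenvector or names the party that holds one. To solve a system, the parties send the $E$-coordinates of the right-hand side and receive those of the solution. They solve on $E^\perp$ locally.

Since $m=\tilde O(P\kappa)$, all messages have length $\tilde O(P^2\kappa^3)$. ∎

**Lemma 2.** *Each of (E2) and (E3) can be achieved with half its tolerance, except with probability $\beta'$, in $O(1)$ rounds with messages of length $\tilde O(P\sigma^2/\epsilon^2+P\kappa^2)$.*

*Proof.* A mini-batch gradient takes one round and $O(P)$ numbers per sample.

For (E2), we use the median-of-means rule of [19]. Since $\delta r=\epsilon/128$, a batch of size $O(1+\sigma^2/\epsilon^2)$ has error at most $\delta r/6$ with probability at least $3/4$. Take an odd number $O(\log(1/\beta'))$ of independent batches. Except with probability $\beta'$, more than half have this accuracy.

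Select the estimate whose median distance to all the estimates is smallest. That median is at most $\delta r/3$. So the selected estimate is within $\delta r/3$ of an accurate one, and its error is at most $\delta r/2$. Squared distances are sums of local contributions, so the selection takes one round.

For (E3), evaluate both gradients on the same fresh batch of size $\tilde O(\kappa^2)$. Apply (F1) to the matrices $\int_0^1\nabla^2f_i(\Theta+z_j+ts_j)\,dt$. ∎

### A.2 Progress in a phase

**Lemma 3.** *Every phase takes $O(\log\kappa)$ rounds and changes $\Theta$ by at most $48r$. A good phase either outputs a point with gradient norm at most $0.8\epsilon$, or makes a move with*

$$\mathbb E\,\mathcal L(\Theta+w)\le\mathcal L(\Theta)-a^2/7.$$

*The expectation is over $\xi_1,\xi_2,\zeta$ only.*

*Proof.* If the phase passes Step 1, then $\mu I\preceq B\preceq3(L+\mu)I$. Whenever iteration $j$ of Step 3 is reached, the earlier tests give

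$$\|s_j\|_B\le2^{-j}a,\qquad \sum_{i\le j}\|s_i\|_B\le2a,\qquad \sum_{i\le j}\|s_i\|\le2r. \tag{2}$$

Thus $\|g_j\|\le\|B\|^{1/2}\|s_j\|_B\le2^{-j}\sqrt{3\kappa}\,\epsilon/8$, and the loop ends after $O(\log\kappa)$ iterations. Each iteration takes $O(1)$ rounds by Lemmas 1 and 2, because $\|s_j\|_B^2=-\langle g_j,s_j\rangle$ is a sum of local terms. The moves in Steps 1 and 2 have length at most $r$. In Step 3 we have $\|u_i\|_B\le1$, so $\|w\|\le48r$.

Now suppose that the phase is good. Put $\mathcal H=\nabla^2\mathcal L(\Theta)$. Put $\mathcal T=\nabla^3\mathcal L(\Theta)$ if $p=4$, and $\mathcal T=0$ otherwise. Write

$$\mathcal L(\Theta+w)-\mathcal L(\Theta)=\langle\nabla\mathcal L(\Theta),w\rangle+\tfrac12w^\top\mathcal Hw+\tfrac16\mathcal T[w,w,w]+\rho(w). \tag{3}$$

For $p=2,3,4$, Taylor's theorem bounds $|\rho(w)|$ by $M\|w\|^2$, $M\|w\|^3/6$ and $M\|w\|^4/24$, respectively. Our parameters satisfy $Mr^{p-2}=10^{-4}\mu$. Hence $|\rho(w)|\le10^{-4}a^2$ for $\|w\|\le r$, and $|\rho(w)|\le23a^2$ for $\|w\|\le48r$. Similarly,

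$$\|\nabla^2\mathcal L(\Theta+z)-\mathcal H-\mathcal T[z]\|\le2Mr^{p-2}\le\delta\qquad\text{for }\|z\|\le2r. \tag{4}$$

By (E1), $\mathcal H\preceq B$. There are four ways for the phase to end.

*A move in Step 1.* The odd terms of (3) have mean zero. The expected change is at most

$$\tfrac12(-\mu+\delta)r^2+10^{-4}a^2<-a^2/7.$$

*A move in Step 2.* Let $u=s_0/\|s_0\|_B$. By (E2),

$$\langle\nabla\mathcal L(\Theta),u\rangle\le-\|s_0\|_B+\delta r/\sqrt\mu\le-15a/16.$$

We have $\mathbb E\zeta=\mathbb E\zeta^2=1/3$ and $\mathbb E\zeta^3=0$. The expected change is therefore at most

$$\big(-\tfrac5{16}+\tfrac16+10^{-4}\big)a^2<-a^2/7.$$

*A move in Step 3.* Put $\bar z=z_j+s_j/2$. Integrate (4) from $z_j$ to $z_{j+1}$, and use (E1), (E3) and $g_j=-(G+2\mu I)s_j$. This gives

$$g_{j+1}=\mathcal T[\bar z,s_j]+e,\qquad \|e\|\le3\delta\|s_j\|.$$

Taking the inner product with $-s_{j+1}$, we get

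$$\|s_{j+1}\|_B^2\le-\mathcal T[\bar z,s_j,s_{j+1}]+\tfrac3{16}\|s_j\|_B\|s_{j+1}\|_B.$$

Since $\|s_{j+1}\|_B>\frac12\|s_j\|_B$, it follows that $\mathcal T[u_1,u_2,u_3]\le-1/(8a)$.

The signs $\xi_1$, $\xi_2$ and $\xi_1\xi_2$ are uniform and pairwise independent, and their product is $1$. Therefore

$$\mathbb Ew=0,\qquad \mathbb E\,w^\top\mathcal Hw\le3(16a)^2,\qquad \mathbb E\,\mathcal T[w,w,w]=6(16a)^3\,\mathcal T[u_1,u_2,u_3].$$

By (3), the expected change is at most $(384-512+23)a^2<-a^2/7$.

*An output.* By (E2), (E3) and (2), the vector $g_j$ is within $3\delta r$ of $\nabla\mathcal L(\Theta+z_j)+2\mu z_j$. So the gradient norm at the output is at most

$$\epsilon/4+4\mu r+3\delta r<0.8\epsilon.\qquad∎$$

### A.3 Proof of Theorem 1

The algorithm makes $O(n_0\log\kappa\log(1/\beta))$ estimates. Choose $\beta'$ so that, by a union bound, all phases are good with probability at least $1-\beta/2$.

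In one run, let $n_1\le n_0$ count the initial consecutive phases that are good and end with a move. Whether a phase has these two properties is determined before its $\xi_1,\xi_2,\zeta$ are drawn. Summing Lemma 3 over these phases gives

$$(a^2/8)\,\mathbb En_1\le\Delta.$$

So $\Pr(n_1=n_0)\le1/2$. The probability that every run has $n_1=n_0$ is at most $\beta/2$.

Outside the two exceptional events, some good phase produces the output, and its gradient norm is at most $0.8\epsilon$. Since $a^2=\epsilon r/8$, we have

$$n_0=O\big(1+\Delta M^{1/(p-1)}\epsilon^{-p/(p-1)}\big).$$

The bounds on rounds and messages follow from Lemmas 1–3.

Finally, $\|\nabla\mathcal L(\Theta^0)\|^2\le2L\Delta$, so every possible output has gradient norm at most $g_{\max}=\sqrt{2L\Delta}+48Lrn_0$. Taking $\beta\le\epsilon^2/(3g_{\max}^2)$ gives the bound in expectation. ∎

### A.4 Finite precision

Suppose that the $H_i^k$ and their first two derivatives are bounded. Suppose also that the derivatives of $\ell_i$ of orders one to three are bounded within distance one of the range of the local outputs. Then each transmitted number needs only logarithmically many bits in these bounds and the other parameters. Local arithmetic remains exact, as Theorem 2 permits.

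Lemmas 1 and 2 use only half of each tolerance. Except with an additional probability $\beta'$, the matrix $\Omega$ is polynomially bounded. The sample gradients and the matrices $A,Y,\Gamma$ are then polynomially Lipschitz in the messages. For $\Gamma$, this uses $\nu>0$. Polynomially small rounding errors therefore fit within the remaining tolerances. For (E3), note that every step taken has $\|s_j\|\ge\epsilon/(4\|B\|)$.

Define $G$ using the computed $\Gamma$ and the rounded coordinates of $Y$. Party $K$ then knows $G$ on $E$ exactly. Before a solve, each party perturbs its block of $g_j$ so that its $E_k$-coordinates, and its contribution to $\|s_j\|_B^2$ from $E_k^\perp$, are exactly representable. This perturbation is charged to (E2) or (E3).

Party $K$ now knows $\|s_j\|_B$ and the $E$-components of $s_j,z_j,w$ exactly. The other parties evaluate gradients at rounded copies of $z_j$, which is again charged to (E3). The stopping test and the output use the slack between $0.8\epsilon$ and $\epsilon$.

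The move $w$ is rounded without bias. By A1, this raises the expected loss by at most $L/2$ times the squared rounding error. The slack between $a^2/7$ in Lemma 3 and $a^2/8$ in Section A.3 covers this increase.

## B Proof of Theorem 2

We build a function whose approximate stationary points all reveal a hidden string. We then write it as a least-squares objective with one shared value per sample. The notation of this section is independent of Section A, and $C$ denotes constants depending only on $p$.

**Notations.** Let $D=2^h$ with $h\ge1$, and let $V$ be the set of binary strings of lengths $1,\dots,D-1$. The two parties have variables $x,y\in\mathbb R^V$. Strings of length $t$ form *level $t$*. The hidden string is $\omega\in\{0,1\}^{D-1}$, and $\omega_t$ is its prefix of length $t$. For a function $g$ on $\mathbb R^V$, write $\langle g\rangle=g(x)g(y)$.

Fix a $C^\infty$ function $\chi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative on $(0,1)$. Put

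$$\chi_{a,b}(u)=\chi\Big(\frac{u-a}{b-a}\Big),\qquad \psi(u)=u\,\chi_{1,2}(u),$$

$$n_t(x)=\Big(\sum_{|v|=t}\psi(x_v)^2\Big)^{1/2},\qquad m_v(x)=4\psi(x_v)-3n_{|v|}(x).$$

We have $m_v\le n_{|v|}$. At most one string in each level has $m_v>0$, because $2(3/4)^2>1$. If all other coordinates in the level of $v$ are below $1$, then $m_v=n_{|v|}=\psi(x_v)$.

### B.1 The hard function

We define $W_I(x,y)$ for each dyadic interval $I\subseteq[0,D]$ of length at least one. For unit intervals, put

$$W_{[t-1,t]}=\chi_{-2,16}(x_{\omega_t})\,\chi_{-2,16}(y_{\omega_t})\quad(t<D),\qquad W_{[D-1,D]}=0.$$

Let $I=[t-2^l,t+2^l]$ have left half $I_-$ and right half $I_+$. With $v=\omega_t$, $b=16\cdot2^l$ and $\alpha=\frac\pi2\chi_{b,2b}$, put

$$
\begin{aligned}
W_I={}&\langle\cos\alpha(n_t)\rangle\,W_{I_-}+\langle\chi_{2b,3b}(m_v)\rangle\,W_{I_+}\\
&+w_l\,\langle\sin\alpha(m_v)\rangle+\sum_{s\in\{4,8,16,\dots,2b\}}s\,\langle\chi_{s/2,4s}(m_v)\rangle,
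\end{aligned}\tag{5}
$$

where $w_l=(1+32l)2^l$ and $s$ ranges over powers of two.

We call $\cos\alpha(n_t)$ the *left gate* and $\chi_{2b,3b}(m_v)$ the *right gate*. They are never both nonzero at the same argument. Since $w_{l+1}=2w_l+4b$, induction shows that $0\le W_I\le w_l$ when $I$ has length $2^l$. All functions of $n_t$ or $m_v$ in (5) are constant where $n_t\le2$, so $W_I$ is smooth.

Fix an absolute constant $c\in(0,1)$ such that, whenever $u'\ge u$,

$$
\begin{aligned}
s\,\chi_{s/2,4s}(u')\,\chi'_{s/2,4s}(u)&\ge c&&\text{for }s\le u\le2s,\\
\chi_{-2,16}(u')\,\chi'_{-2,16}(u)&\ge c&&\text{for }-1\le u\le4.
\end{aligned}\tag{6}
$$

Such a constant exists by scaling and compactness. With $W=W_{[0,D]}$, define

$$F(x,y)=-W(x,y)+\frac c2\sum_{v\in V}(\log\cosh x_v+\log\cosh y_v).$$

Then $F(0)-\inf F\le w_h$.

**Lemma 4.** *If $\|\nabla F(x,y)\|<c/4$, then $\omega$ is the only string $v$ of length $D-1$ with $x_v>1$.*

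*Proof.* Every coordinate $z$ satisfies $|\partial_zW-\frac c2\tanh z|<c/4$. Hence

$$\partial_zW<c,\qquad \partial_zW\le0\Rightarrow z<1,\qquad \partial_zW\ge0\Rightarrow z>-1. \tag{7}$$

Call $I$ *exposed* if all gates on the way from $[0,D]$ to $I$ equal $1$ at both $x$ and $y$. The root is exposed.

Let $I$ be exposed, with integer midpoint $t$, and put $v=\omega_t$. The variables of level $t$ enter $W$ only through $W_I$. So $W$ and $W_I$ have the same derivatives in these variables.

Increasing a level-$t$ coordinate other than $x_v,y_v$ cannot decrease $n_t$ or increase $m_v$. By (5), it cannot increase $W_I$. By (7), all these coordinates are below $1$. Near the given point we therefore have $m_v(x)=n_t(x)=\psi(x_v)$, and likewise for $y$.

Let $u\le u'$ denote the two coordinates $x_v,y_v$ in increasing order. We exclude two cases.

*Case 1: $4\le u\le3b$.* Differentiate (5) in $u$. The left gate and the sine term together contribute

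$$\alpha'(u)\big[w_l\sin\alpha(u')\cos\alpha(u)-W_{I_-}\cos\alpha(u')\sin\alpha(u)\big].$$

Since $W_{I_-}\le w_l$, this is at least $\alpha'(u)\,w_l\sin(\alpha(u')-\alpha(u))\ge0$. All other contributions are nonnegative. Some $s$ in the sum satisfies $s\le u\le2s$, and it contributes at least $c$ by (6). This contradicts (7).

*Case 2: $u<4$ and $u'\ge16$.* Differentiate (5) in $u'$. The right-gate term, the sine term and the terms with $s\ge8$ vanish, because their factors in $u$ vanish. The term $s=4$ and the function $W_{[t-1,t]}$ have zero derivative. The left gate is nonincreasing. So $\partial_{u'}W\le0$, which again contradicts (7).

Two possibilities remain. If $u>3b$, then $I_+$ is exposed. Otherwise $u<4$ and $u'<16$, and $I_-$ is exposed. In this second situation every contribution to $\partial_uW$ is nonnegative, so $u>-1$.

Descend in this way to an exposed unit interval $[t-1,t]$. If $t<D$, then $t$ was the midpoint at a step where we went left. At level $t$ we thus have $-1<u<4$. By (6), the exposed term $W_{[t-1,t]}$ contributes at least $c$ to $\partial_uW$. The other contributions are nonnegative, which contradicts (7).

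So the descent always goes right. Its last step has midpoint $D-1$. It gives $x_\omega>48$, while all other coordinates of $x$ in that level are below $1$. ∎

### B.2 Representation by samples

**Lemma 5.** *Let party 1 know $\mathcal A\subseteq V$ and party 2 know $\mathcal B\subseteq V$, where $\mathcal A\cap\mathcal B=\{\omega_1,\dots,\omega_{D-1}\}$. Without communication, they can define smooth scalar functions $H_i^1(x)$ and $H_i^2(y)$ such that*

$$\frac1N\sum_{i=1}^N\big(H_i^1(x)+H_i^2(y)\big)^2=\mathrm{const}-W(x,y).$$

*Each summand has derivatives of orders $1,\dots,p$ bounded by $(Ch)^{2p+2}$.*

*Proof.* Expand the recursion (5). Each resulting term has the form $w\langle A_v\rangle$, where $v$ is a prefix of $\omega$. The function $A_v$ is the product of the gates leading to an interval and one final factor.

The right gates on this path involve only prefixes of $v$, and the left gates involve no string. So the same formula defines $A_v$ for every string $v$ in that level, without knowledge of $\omega$.

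Group the terms into $J=O(h^2)$ families:

- for each $l$, the sine terms, with weight $w=w_l$;
- for each pair $(l,s)$, the terms of the last sum in (5), with weight $w=s$;
- for each value of the last bit of $v$, the unit-interval terms, with weight $w=1$.

Within a family, put $A_v=0$ for strings that do not belong to it.

*At each point, at most one $A_v$ in a family is nonzero.* Two different intervals of the same length lie behind opposite gates of a common ancestor. For a fixed interval in the first two kinds of family, the final factor requires $m_v>0$, which determines $v$. For a unit interval $[t-1,t]$ with $t>1$, the right gate at level $t-1$ determines all but the last bit of $v$. The family fixes the last bit, which also settles $t=1$.

*The derivatives of $A_v$ are small.* The coordinatewise map $\psi$ has bounded derivatives of every positive order, independently of the dimension. So does the Euclidean norm outside the unit ball. Thus $n_t$ and $m_v$ have bounded derivatives where $n_t\ge1$.

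In a family of weight $w$, every factor of $A_v$ makes its transition over a length at least $w/(Ch)$. Its derivatives of orders $1,\dots,p$ are therefore at most $Ch/w$. There are at most $h+1$ factors, all with values in $[0,1]$, and $w\ge1$. The product rule gives

$$\|\nabla^jA_v\|\le(Ch)^{2j}/w,\qquad 1\le j\le p. \tag{8}$$

*The samples.* For each family and each sign vector $\xi\in\{\pm1\}^V$, put

$$\phi(x)=\sum_{v\in\mathcal A}\xi_vA_v(x),\qquad \eta(y)=\sum_{v\in\mathcal B}\xi_vA_v(y).$$

Each factor of $A_v$ vanishes to infinite order wherever it vanishes. Since at most one $A_v$ is nonzero at a point, $\phi$ and $\eta$ are bounded by $1$ in absolute value and satisfy (8). Moreover,

$$\mathbb E_\xi[\phi\eta]=\sum_{v\in\mathcal A\cap\mathcal B}\langle A_v\rangle.$$

For each family and each $\xi$, create three samples. Their output pairs $(H^1,H^2)$ are $\sqrt{3Jw/2}$ times

$$(\phi,-\eta),\qquad \big(\sqrt{2-\phi^2},\,0\big),\qquad \big(0,\sqrt{2-\eta^2}\big).$$

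The mean of their three squared losses is $Jw(2-\phi\eta)$. Averaging over $\xi$ and over the families gives a constant minus $W$. The derivative bound follows from (8) and $J=O(h^2)$. ∎

### B.3 Proof of Theorem 2

**Scaling.** Put $\Lambda=\log^{2p+3}(1/\epsilon)$ and $r=(8\epsilon\Lambda/c)^{1/(p-1)}$. For small $\epsilon$, we have $\epsilon\le r\le1$. Let $h$ be the largest integer with $8\epsilon rw_h/c\le1$. Then, for a constant $c_p'$,

$$\frac{\epsilon^{-p/(p-1)}}{\log^{c'_p}(1/\epsilon)}\le D\le\frac{\epsilon^{-2}}8.$$

Rescale the samples of Lemma 5 and the $\log\cosh$ regularizer so that

$$\mathcal L(\Theta)=\frac{8\epsilon r}{c}F(\Theta/r)+\mathrm{const},\qquad \Theta^0=0.$$

The initial gap is at most $1$.

Since $h=O(\log(1/\epsilon))$, the number $\Lambda$ exceeds the derivative bounds of Lemma 5 plus those of the regularizer in orders $2,\dots,p$. Rescaling multiplies derivatives of order $j\le p$ by $8\epsilon r^{1-j}/c\le1/\Lambda$. So A1 and A3 hold with $L=M=1$. Each squared loss has gradient norm at most $1$, and the regularizer is common to all samples. So A2 holds with $\sigma=1$. Also $\log_2d\le D+1\le\epsilon^{-2}$.

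The family in the theorem consists of these instances, for all pairs $(\mathcal A,\mathcal B)$ as in Lemma 5. The same estimates show that the bounds required in Section A.4 are polynomial in $1/\epsilon$.

If $\|\nabla\mathcal L(\hat\Theta)\|<2\epsilon$, then $\|\nabla F(\hat\Theta/r)\|<c/4$. By Lemma 4, party 1 can read $\omega$ from its output.

**Reduction.** In $k$-step pointer chasing, the parties hold maps $\pi_1,\pi_2:[n]\to[n]$. Starting from $1$, they apply these maps alternately, beginning with $\pi_1$. They must find the parity of the $k$th pointer. We use the following result [16, Corollary 1.3]:

> A randomized protocol with error at most $1/3$ and at most $k-1$ alternating messages, the first sent by party 1, must communicate $\Omega(n/k+k)$ bits.

Let $n=2^q$ be the least power of two above $CZD$, with $C$ sufficiently large. Put $k=\lfloor(D-1)/q\rfloor$. Let $\omega$ list the $k$ pointers in blocks of $q$ bits, followed by zeros.

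Let $\mathcal A$ contain the nonempty prefixes of all strings of this format in which every odd block is $\pi_1$ of the preceding block. The first block must be $\pi_1(1)$. Define $\mathcal B$ in the same way from the even blocks and $\pi_2$. Each party knows its own set. By induction on the blocks, $\mathcal A\cap\mathcal B$ consists exactly of the prefixes of $\omega$.

An $R$-round learning protocol, followed by one bit from party 1, thus solves pointer chasing with $2R+1$ messages and $Z+1$ bits. Since $n/k\ge CZ$, this is impossible if $2R+1\le k-1$. Therefore

$$R\ge\frac{k-1}2\ge\frac{D}{2q}-1.$$

Finally, $q=O(\log Z+\log(1/\epsilon))$, and the lower bound on $D$ gives the theorem. ∎
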